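\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{assumpt}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\bbD}{\mathbb{D}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\st}[1]{\langle #1\rangle}

\title{The block size needed to dominate a quasi-birth-and-death process by a block-monotone Markov chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how far Masuyama's truncation error bounds for continuous-time Markov chains can be extended. The bounds require block-wise domination by a block-monotone Markov chain (BMMC) with an exponential drift condition. We first show that every irreducible level-independent quasi-birth-and-death process (QBD) with $m$ phases and a mean drift margin $\varepsilon>0$ meets this requirement once an auxiliary phase is adjoined. Block size $O(\varepsilon^{-(m-1)})$ suffices when $m$ and two further parameters of the QBD are fixed. We then prove that the exponent $m-1$ is optimal. Consider an M/M/1 queue with load $\rho\in[1/2,1)$ that runs at one of the speeds $1,5,\dots,5^{m-1}$ in each busy period. Its least block size lies between $(c_1/(1-\rho))^{m-1}$ and $(c_2/(1-\rho))^{m-1}$, where $c_1,c_2>0$ are absolute constants. Below the lower bound every irreducible dominating BMMC is transient, however the states are renumbered or split. Finally, we give an ergodic two-phase level-dependent QBD and an exponentially ergodic queue for which no finite block size suffices.
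\end{abstract}

\section{Introduction}

This paper is concerned with the stochastic domination on which a family of truncation error bounds rests. Gibson and Seneta~\cite{Gibs87} proved that augmented truncations converge if the original chain is dominated by a positive recurrent monotone chain. Tweedie~\cite{Twee98} obtained computable error bounds from monotonicity and geometric ergodicity. Li and Zhao~\cite{LiZh00} introduced block monotonicity, which asks for monotonicity in the level only. Masuyama derived error bounds for chains that are block-wise dominated by a block-monotone Markov chain (BMMC), in discrete time \cite{Masu15,Masu16} and in continuous time \cite{Masu17}.

Block-wise domination forces the phase of the dominated chain to be a Markov chain by itself \cite[Lemma~3.3]{Masu17}. A quasi-birth-and-death process (QBD) \cite{Lato99} loses this property as soon as its phase behaves differently at the boundary. However, the division into levels and phases is at our disposal. We may renumber the states, adjoin an auxiliary phase, or split states into copies, and only then look for a dominating BMMC. We call the outcome a \emph{cover}. A truncation of a cover with block size $d$ at level $n$ has $(n+1)d$ states. We therefore ask whether an ergodic cover exists, and how large $d$ has to be.

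For an irreducible level-independent QBD with $m\ge2$ phases and a mean drift margin $\varepsilon>0$, we construct a cover to which the bounds of \cite{Masu17} apply. Its block size is $O(\varepsilon^{-(m-1)})$, with a constant that depends on $m$, a bound on the corrected jump sizes and a ratio of jump rates (Theorem~\ref{thm-upper}). Our main result is a matching lower bound (Theorem~\ref{thm-lower}). For an M/M/1 queue with load $\rho\in[1/2,1)$ whose speed is chosen from $1,5,\dots,5^{m-1}$ at the start of each busy period, the least block size $d_{\min}$ of an ergodic cover satisfies
\begin{equation}\label{eq-main}
\frac{1}{2200\,m}\left(\frac{1}{215(1-\rho)}\right)^{m-1}
\le d_{\min}\le
\left(\frac{32}{1-\rho}\right)^{m-1}.
\end{equation}
Thus the block size is unbounded already for two-phase QBDs, and it is exponential in $m$ at a fixed load close to one. The lower bound limits the domination hypothesis and not the truncation error itself. In the example the phase changes only at the boundary, and we prove no lower bound for QBDs whose phase process is irreducible away from the boundary.

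The closest earlier result known to us is due to Kendall~\cite{Kend04}. He constructed a geometrically ergodic discrete-time chain that has no positive recurrent dominating process on one prescribed scale. Here the ordering is not prescribed, phases may be adjoined, and their number is estimated from both sides. Abu-Amsha and Vincent~\cite{AbuA98} computed the least monotone upper bound of a finite chain for a given ordering. Later work on truncation \cite{Infa22,Masu17b} uses a drift condition on the original chain, and so bypasses domination without deciding when it is available. Qin and Hobert~\cite{QinH21} studied, in a spirit similar to ours, the limits of drift and minorization conditions.

The lower bound is geometric. We record, for each speed, the largest queue length lying below the dominating BMMC. This vector moves on $d$ totally ordered subsets of $\bbZ^m$, and each coordinate is a random walk plus a nondecreasing push. Walks with such different speeds cannot be coupled to stay on a thin set, so the push must be large. To quantify this we use convex test functions, following the Aleksandrov--Krylov estimates \cite[Chapter~2]{Kryl80} and their lattice versions \cite{KuoT90,Lawl82}.

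Four sections follow. Section~\ref{sec-def} defines covers. Section~\ref{sec-upper} constructs covers of QBDs, and Section~\ref{sec-lower} proves the lower bound. Section~\ref{sec-appl} applies both results to queues.

\section{Basic definitions and notation}\label{sec-def}

Let $\bbZ_+=\{0,1,\dots\}$, $\bbD=\{1,\dots,d\}$ and $\bbF=\bbZ_+\times\bbD$. A state $y=(k,i)\in\bbF$ has \emph{level} $k$ and \emph{phase} $i$. A function on $\bbF$ is \emph{block-increasing} if it is nondecreasing in the level for each phase. We write $\bm e$ for a vector of ones, $\bm e_a$ for the $a$th unit vector, and $\bm 1_K$ for the indicator of the levels $0,\dots,K$.

All generators are stable and conservative, and recurrence refers to the jump chain. For a generator $\bm Q=(q(y;y'))$ and a set $B$, let $q(y;B)=\sum_{y'\in B}q(y;y')$, where the diagonal term is included if $y\in B$. Let $B_{\ell,j}=\{(k,j):k\ge\ell\}$.

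\begin{defn}[Definitions 3.2 and 3.3, \cite{Masu17}]\label{defn-BM}
A generator $\wt{\bm Q}$ on $\bbF$ is block-monotone, written $\wt{\bm Q}\in\mathsf{BM}_d$, if
\[
\wt q((k-1,i);B_{\ell,j})\le\wt q((k,i);B_{\ell,j})
\quad\text{whenever $k\ge1$ and $(k,i)\ne(\ell,j)$}.
\]
It block-wise dominates $\wh{\bm Q}$, written $\wh{\bm Q}\prec_d\wt{\bm Q}$, if $\wh q(y;B_{\ell,j})\le\wt q(y;B_{\ell,j})$ for all $y,(\ell,j)\in\bbF$.
\end{defn}

\begin{defn}\label{defn-cover}
Let $\bm Q$ be an irreducible generator on a countable set $\bbS$. A \emph{cover} of $\bm Q$ with block size $d$ consists of a map $z:\bbF\to\bbS$ and generators $\wh{\bm Q}\prec_d\wt{\bm Q}$ on $\bbF$ such that $\wt{\bm Q}\in\mathsf{BM}_d$ is irreducible and
\begin{equation}\label{eq-lump}
\wh q(y;z^{-1}(w))=q(z(y);w),\qquad y\in\bbF,\ w\in\bbS.
\end{equation}
The cover is called transient, recurrent or ergodic if $\wt{\bm Q}$ is so. It is called \emph{exponential} if there are $b,c\in(0,\infty)$ and a block-increasing $\bm v\ge\bm e$ with
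\begin{equation}\label{eq-drift}
\wt{\bm Q}\bm v\le-c\bm v+b\bm 1_0.
\end{equation}
\end{defn}

Equation (\ref{eq-lump}) says that $z$ lumps $\wh{\bm Q}$ to $\bm Q$. A bijective $z$ is a renumbering of the states. An exponential cover is ergodic, and its two generators satisfy Assumptions~5.1 and 5.2 of \cite{Masu17}.

\begin{prop}[Theorem 5.1, \cite{Masu17}]\label{prop-bound}
For an exponential cover, let $\wh{\bm\pi}$ be the stationary distribution of $\wh{\bm Q}$. Let ${}_{(n)}\wh{\bm\pi}_n$, $n\ge1$, be that of its last-column-block-augmented truncation, which redirects each jump to $(\ell,j)$ with $\ell>n$ to $(n,j)$. Then
\[
\sum_{y\in\bbF}|{}_{(n)}\wh\pi_n(y)-\wh\pi(y)|\le
E(n):=\inf_{t\ge0}\frac bc\Big(4e^{-ct}+2t\sum_{j\in\bbD}\frac{|\wt q(n,j;n,j)|}{v(n,j)}\Big).
\]
\end{prop}

The image of ${}_{(n)}\wh{\bm\pi}_n$ under $z$ thus approximates the stationary distribution of $\bm Q$ with error at most $E(n)$.

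\begin{rem}\label{rem-phase}
Take $\ell=0$ in Definition~\ref{defn-BM}. Both sides of each inequality sum to zero over $j$, so equality holds. Hence, in any cover, $\wh q((k,i);B_{0,j})=\wt q((k,i);B_{0,j})$ does not depend on $k$ (see \cite[Lemma~3.3]{Masu17}). These numbers form a generator $\bm\Xi$ on $\bbD$, which is irreducible because $\wt{\bm Q}$ is.
\end{rem}

\section{Covers of quasi-birth-and-death processes}\label{sec-upper}

In this section, we construct exponential covers of QBDs. To avoid confusion with the cover, we refer to the level and phase of a QBD as its \emph{height} and \emph{mode}.

\begin{assumpt}\label{assumpt-QBD}
(i) $\bbS$ is the disjoint union of a finite set and $\{\st{h,a}:h\ge1,\ 1\le a\le m\}$, where $m\ge2$; (ii) $\bm Q$ is irreducible and each of its rows has finitely many nonzero entries; and (iii) for $h\ge2$, the transitions from $\st{h,a}$ lead to states $\st{h+\xi,a'}$ with $\xi\in\{-1,0,1\}$, at rates $\lambda_\mu>0$ that depend only on the \emph{move} $\mu=(a,\xi,a')$. The set of moves does not depend on $h$.
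\end{assumpt}

We say that $\st{h,a}$ lies \emph{under} a vector $\bm x=(x_1,\dots,x_m)$ if $h\le x_a$. For $\bm x\in\bbZ^m$ and $\mu=(a,\xi,a')$, define $T_\mu\bm x$ in two steps. First set coordinate $a$ to $-\infty$. Then replace coordinate $a'$ by the maximum of its current value and $x_a+\xi$. If we apply $\mu$ to the states of mode $a$ and fix the other states, then states under $\bm x$ are sent to states under $T_\mu\bm x$. A \emph{line} is a set $\bm x+\bbZ\bm e$ with $\bm x\in\bbZ^m$. The next lemma takes lines as phases, much as in the determinization of max-plus automata \cite{Gaub95}.

\begin{lem}\label{lem-lines}
Suppose that Assumption~\ref{assumpt-QBD} holds. Let $W$ be a union of $N\ge1$ lines. For each move $\mu$, let $R_\mu:W\to W$ satisfy $R_\mu\bm x\ge T_\mu\bm x$ and $R_\mu(\bm x+\bm e)=R_\mu\bm x+\bm e$. Suppose that $V:W\to(0,\infty)$ and $\theta,\gamma>0$ satisfy
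\begin{equation}\label{eq-V}
V(\bm x+\bm e)=e^\theta V(\bm x),\qquad
\sum_\mu\lambda_\mu\{V(R_\mu\bm x)-V(\bm x)\}\le-\gamma V(\bm x).
\end{equation}
Then $\bm Q$ has an exponential cover with block size at most $N$, for which $z(n,i)$ has height $n/m+O(1)$ and $E(n)=O(ne^{-\theta n/m})$.
\end{lem}

\begin{proof}
The maps $R_\mu$, applied at rates $\lambda_\mu$, induce a Markov chain on the lines of $W$. Let $\bbD$ be one of its closed communicating classes.

Fix a state $o\in\bbS$, and choose a finite set $C$ with two properties. It contains all states other than the $\st{h,a}$ with $h\ge2$, and it contains a shortest path from each of its states to $o$. For $w\notin C$ and $i\in\bbD$, let $\bm x_i(w)$ be the lowest point of line $i$ under which $w$ lies. Enumerate $\bbS$ as $z(0,i),z(1,i),\dots$ as follows. List $C$ first, by nondecreasing distance to $o$ and in the same order for all $i$. Then list the other states by nondecreasing $\bm x_i(w)$. Each sufficiently high point of line $i$ equals $\bm x_i(w)$ for exactly $m$ states $w$, so $z(n,i)$ has height $n/m+O(1)$.

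This identifies $\bbF$ with $\bbS\times\bbD$. Let $\wh{\bm Q}$ apply the following maps.
\begin{enumerate}
\item[(A)] For each transition $w\to w'$ with $w\in C$, at rate $q(w;w')$: send $w$ to $w'$, and fix the phase and all other states.
\item[(B)] For each move $\mu=(a,\xi,a')$, at rate $\lambda_\mu$: apply $\mu$ to the states of mode $a$ outside $C$, fix all other states, and change the phase by $R_\mu$.
\end{enumerate}
Then (\ref{eq-lump}) holds. Each of these maps has the form $(k,i)\mapsto(f(k,i),j(i))$. Let $\wt{\bm Q}$ apply instead, at the same rate, the map
\[
(k,i)\mapsto\Big(\max_{k'\le k}f(k',i),\,j(i)\Big).
\]
Put $v_0(k,i)=V(\bm x_i(z(k,i)))$ for $k\ge|C|$, and $v_0(k,i)=0$ otherwise. This function is block-increasing and of exact order $e^{\theta k/m}$. We let $\wt{\bm Q}$ apply one more family of maps.
\begin{enumerate}
\item[(C)] For each $\ell\ge1$, at rate $2^{-\ell}/(1+\max_iv_0(\ell,i))$: send $(k,i)$ to $(\max(k,\ell),i)$.
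\end{enumerate}
A map $(k,i)\mapsto(f(k,i),j(i))$ of rate $\lambda$ contributes
\[
\lambda\big[1\{j(i)=j,\ f(k,i)\ge\ell\}-1\{i=j,\ k\ge\ell\}\big]
\]
to the sum of row $(k,i)$ over $B_{\ell,j}$. It follows that $\wt{\bm Q}\in\mathsf{BM}_d$ and $\wh{\bm Q}\prec_d\wt{\bm Q}$. The total rate of all maps is finite.

We next estimate the drift. The maps of $\wt{\bm Q}$ of type (B) fix each level below $|C|$. Let $y=(k,i)$ with $k\ge|C|$, put $\bm x=\bm x_i(z(y))$, and let $y'$ be the image of $y$ under the map of $\wt{\bm Q}$ associated with $\mu$. All states $z(k',i)\notin C$ with $k'\le k$ lie under $\bm x$. Hence $z(y')$ belongs to $C$ or lies under $R_\mu\bm x$, and in both cases $v_0(y')\le V(R_\mu\bm x)$. By (\ref{eq-V}), the maps of type (B) contribute at most $-\gamma\bm v_0$ to $\wt{\bm Q}\bm v_0$. The contributions of types (A) and (C) are bounded above. Thus $\bm v_1=\bm e+\bm v_0$ satisfies
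\begin{equation}\label{eq-v1}
\wt{\bm Q}\bm v_1\le-(\gamma/2)\bm v_1+b_1\bm 1_{K_1}
\end{equation}
for some finite $b_1>0$ and $K_1$.

At any level $k\ge|C|$, some map of type (B) strictly lowers $v_0$. Since $v_0$ has finite sublevel sets, a level below $|C|$ can be reached. From there, maps of type (A) lead down to level $0$ one level at a time. The states of level $0$ communicate by type (B), and type (C) leads from them to all other states. Therefore $\wt{\bm Q}$ is irreducible, and it is ergodic by (\ref{eq-v1}).

Let $\tau(y)$ be the mean hitting time of level $0$ from $y$ under $\wt{\bm Q}$. Driving all initial states by the same maps shows that $\bm\tau$ is block-increasing. By (\ref{eq-v1}), the mean hitting time of the levels $0,\dots,K_1$ is at most $2\bm v_1/\gamma$, so $\bm\tau$ is bounded by a multiple of $\bm v_1$. Moreover, $\wt{\bm Q}\bm\tau=-1$ above level $0$. Hence $\bm v=\bm v_1+b_1\bm\tau$ satisfies (\ref{eq-drift}) for suitable $b$ and $c$. Taking $t=\theta n/(mc)$ in Proposition~\ref{prop-bound} gives the estimate of $E(n)$.
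\end{proof}

Let $\mathcal M_a$ be the set of moves out of mode $a$, and put
\[
q_a=\sum_{\mu\in\mathcal M_a}\lambda_\mu,\qquad
q_{\min}=\min_aq_a,\qquad
\Lambda=\sum_aq_a/q_{\min}.
\]

\begin{assumpt}\label{assumpt-margin}
There exist $\bm g\in\mathbb R^m$ and $\varepsilon,r>0$ such that the corrected jumps $\Delta_\mu=\xi+g_{a'}-g_a$ of the moves $\mu=(a,\xi,a')$ satisfy $|\Delta_\mu|\le r$ and
\[
\sum_{\mu\in\mathcal M_a}\lambda_\mu\Delta_\mu\le-\varepsilon q_a,\qquad 1\le a\le m.
\]
\end{assumpt}

\begin{rem}
Assumption~\ref{assumpt-margin} follows from the usual mean drift condition. Let $\bm A$ be the generator of the mode at heights $h\ge2$, let $\bm A^\infty=\lim_{t\to\infty}e^{\bm At}$, and let $\bm f$ be the vector of mean height drifts. If every closed class of $\bm A$ has negative stationary drift, then $\bm g=\int_0^\infty(e^{\bm At}-\bm A^\infty)\bm f\,dt$ gives $\bm f+\bm A\bm g=\bm A^\infty\bm f<\bm 0$.
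\end{rem}

\begin{thm}\label{thm-upper}
If Assumptions~\ref{assumpt-QBD} and \ref{assumpt-margin} hold, then $\bm Q$ has an exponential cover with block size
\[
d\le m\left(\frac{4r^2\log(1+\Lambda)}{\varepsilon}+2\right)^{m-1},
\]
for which $E(n)=O(ne^{-\theta n/m})$ with $\theta=\varepsilon/(4r^2)$.
\end{thm}

\begin{proof}
Let $K=\theta^{-1}\log(1+\Lambda)$ and $M(\bm x)=\max_a(x_a+g_a)$. Let $W$ consist of the $\bm x\in\bbZ^m$ with $x_a+g_a>M(\bm x)-K-1$ for all $a$. Normalizing a maximizing coordinate to zero shows that $W$ has at most $m(K+2)^{m-1}$ lines. Define $R_\mu\bm x=\overline{T_\mu\bm x}$, where
\[
\overline x_a=\max\{x_a,\lfloor M(\bm x)-K-g_a\rfloor\}.
\]
These maps satisfy the requirements of Lemma~\ref{lem-lines}.

Let $\zeta_1,\dots,\zeta_m$ be independent with density $p(u)=\theta e^{-\theta u}/(1-e^{-\theta K})$ on $[0,K]$. Then
\begin{equation}\label{eq-hazard}
p(u)\le\theta\,\PP(\zeta_1>u)+\theta/\Lambda,\qquad u\in\mathbb R.
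\end{equation}
For vectors with coordinates in $[-\infty,\infty)$, put
\[
V(\bm x)=\EE\exp\{\theta\max_a(x_a+g_a+\zeta_a)\}.
\]
Clearly $V(\bm x+\bm e)=e^\theta V(\bm x)$. Coordinates with $x_a+g_a\le M(\bm x)-K$ do not affect the maximum, so $V(\overline{\bm x})=V(\bm x)$.

Fix $\bm x\in W$ and let $G_a(t)=V(\bm x+t\bm e_a)$. Since $V$ is a symmetric nondecreasing function of the numbers $x_a+g_a$, we have
\[
V(R_\mu\bm x)=V(T_\mu\bm x)\le G_a(\Delta_\mu),\qquad\mu\in\mathcal M_a.
\]
With $Z_a=\max_{a'\ne a}(x_{a'}+g_{a'}+\zeta_{a'})$, differentiation gives
\begin{align*}
G_a'(t)&=\theta\,\EE\big[e^{\theta(x_a+g_a+t+\zeta_a)};\ x_a+g_a+t+\zeta_a>Z_a\big],\\
G_a''(t)&=\theta G_a'(t)+\theta\,\EE\big[e^{\theta Z_a}p(Z_a-x_a-g_a-t)\big].
\end{align*}
In particular, $\sum_aG_a'(0)=\theta V(\bm x)$. By (\ref{eq-hazard}),
\[
0\le G_a''(t)\le H_a(t):=2\theta G_a'(t)+\theta^2V(\bm x)/\Lambda.
\]
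Hence $0\le H_a'\le2\theta H_a$. Since $\varepsilon\le r$, we have $e^{2\theta r}<2$, and so $G_a''\le2H_a(0)$ on $[-r,r]$. Taylor's formula now yields
\[
G_a(\Delta_\mu)-V(\bm x)\le\Big(\Delta_\mu+\frac\varepsilon2\Big)G_a'(0)+\frac{\varepsilon\theta}{4\Lambda}V(\bm x).
\]
Multiplying by $\lambda_\mu$ and summing over all moves, we obtain (\ref{eq-V}) with $\gamma=\varepsilon\theta q_{\min}/4$. Lemma~\ref{lem-lines} completes the proof.
\end{proof}

\section{A lower bound for the block size}\label{sec-lower}

In this section, we do not assume that $\bm Q$ is a QBD. We only require that it contain $m$ birth-and-death parts with the speeds
\[
s_a=5^{a-1},\qquad\text{so that}\qquad\sum_{a'<a}s_{a'}<s_a/4.
\]

\begin{assumpt}\label{assumpt-arms}
$\bm Q$ is irreducible. There are $m\ge2$, $h_0\ge2$, $\rho\in(0,1)$ and distinct states $\st{h,a}$, $h\ge1$, $1\le a\le m$, with the following property. For $h\ge h_0$, the only transitions from $\st{h,a}$ lead to $\st{h+1,a}$, at a rate of at least $\rho s_a$, and to $\st{h-1,a}$, at a rate of at most $s_a$.
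\end{assumpt}

Let $\delta=1-\rho$ and $\|\bm x\|=\sum_a|x_a|/s_a$. Given a cover, define the block-increasing functions
\[
x_a(k,i)=\max\{h:z(k',i)=\st{h,a}\text{ for some }k'\le k\},
\]
where $\max\emptyset=0$. Let $\bm x(y)=(x_1(y),\dots,x_m(y))$.

\begin{lem}\label{lem-rates}
Suppose that Assumption~\ref{assumpt-arms} holds. For every cover there is a level $k_0$ such that, for each $a$ and from each state of level at least $k_0$, the jumps of $\wt{\bm Q}$
\begin{enumerate}
\item[(a)] raise $x_a$ at a total rate of at least $\rho s_a$; and
\item[(b)] lower $x_a$ at a total rate of at most $s_a$, and never by more than one.
\end{enumerate}
\end{lem}

\begin{proof}
By (\ref{eq-lump}), the image of $z$ is closed under $\bm Q$, so $z$ is onto. Hence $x_a(\cdot,i)$ is unbounded for some phase $i$. Suppose that $\bm\Xi$ has a transition from $i$ to $j$, and let $z(k,i)=\st{h,a}$ with $h\ge h_0$. By Remark~\ref{rem-phase}, $\wh{\bm Q}$ has a transition from $(k,i)$ to some $(k',j)$. By (\ref{eq-lump}), $z(k',j)=\st{h',a}$ with $|h'-h|\le1$. Thus $x_a(\cdot,j)$ is unbounded too. Since $\bm\Xi$ is irreducible, we can choose $k_0$ with $x_a(k_0,i)\ge h_0$ for all $a$ and $i$.

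Let $y=(k,i)$ with $k\ge k_0$, and let $h=x_a(y)$. Choose $y_0=(k',i)$ with $k'\le k$ and $z(y_0)=\st{h,a}$. For $\ell\ge1$, put $A=\{\st{h',a}:h'\ge\ell\}$ and $B=\{y':x_a(y')\ge\ell\}$. The set $B$ is a disjoint union of sets of the form $B_{\ell',j}$, and its indicator is constant on $(k',i),\dots,(k,i)$. Furthermore, $B\supseteq z^{-1}(A)$ and $y_0\notin B\setminus z^{-1}(A)$. Block monotonicity, domination and (\ref{eq-lump}) therefore give
\[
\wt q(y;B)\ge\wt q(y_0;B)\ge\wh q(y_0;B)\ge q(\st{h,a};A).
\]
For $\ell=h+1$, $h$ and $h-1$, the right hand side is at least $\rho s_a$, $-s_a$ and $0$, respectively. Since $\wt{\bm Q}$ is conservative, these three inequalities prove (a) and (b).
\end{proof}

We call a measure $\nu$ on $\{-1,0,1\}^m\setminus\{\bm 0\}$ a \emph{coupling} if
\[
\nu(\xi_a=1)=\rho s_a,\qquad\nu(\xi_a=-1)=s_a,\qquad1\le a\le m.
\]
The next lemma provides one test function that works for all couplings. The partition into cells of equal volume used in its proof is classical \cite{Aure98}.

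\begin{lem}\label{lem-convex}
Let $\rho\ge9/10$, and let $F\subset\bbZ^m$ have $n\ge1$ points. There is a function $U:\mathbb R^m\to\mathbb R$ with $|U(\bm x)-U(\bm x')|\le\|\bm x-\bm x'\|$ such that, for every $\bm x\in F$ and every coupling $\nu$,
\[
\sum_{\bm\xi}\nu(\bm\xi)\{U(\bm x+\bm\xi)-U(\bm x)\}\ge m\Big(\frac25n^{-1/m}-\delta\Big).
\]
\end{lem}

\begin{proof}
Let $P=\prod_a[-1/s_a,1/s_a]$, and write $|P|$ for its volume. For weights $(\omega_{\bm x})_{\bm x\in F}$, put
\[
\psi(\bm p)=\max_{\bm x\in F}(\bm p\cdot\bm x-\omega_{\bm x}),\qquad
P_{\bm x}=\{\bm p\in P:\psi(\bm p)=\bm p\cdot\bm x-\omega_{\bm x}\}.
\]
Consider $|P|^{-1}\int_P\psi(\bm p)\,d\bm p+n^{-1}\sum_{\bm x}\omega_{\bm x}$ as a function of the weights. It is continuous and is unchanged when a constant is added to all weights. Subject to $\min_{\bm x}\omega_{\bm x}=0$, it tends to infinity with $\max_{\bm x}\omega_{\bm x}$. It thus attains its minimum. Ties in the definition of $\psi$ have measure zero, so its partial derivatives are $n^{-1}-|P_{\bm x}|/|P|$. We fix minimizing weights, for which $|P_{\bm x}|=|P|/n$ for all $\bm x\in F$.

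Let $U(\bm x)=\max_{\bm p\in P}\{\bm p\cdot\bm x-\psi(\bm p)\}$. This function has the stated Lipschitz property. For $\bm x\in F$, every $\bm p\in P_{\bm x}$ attains the maximum, so $U(\bm x+\bm\xi)-U(\bm x)\ge\bm p\cdot\bm\xi$. Fix $\bm p^0\in P_{\bm x}$, and let
\[
\chi(\bm\xi)=\max_{\bm p\in P_{\bm x}}(\bm p-\bm p^0)\cdot\bm\xi\ge0.
\]
Since $\sum_{\bm\xi}\nu(\bm\xi)\,\bm p^0\cdot\bm\xi=-\delta\sum_as_ap^0_a\ge-\delta m$, it remains to prove that $\sum_{\bm\xi}\nu(\bm\xi)\chi(\bm\xi)\ge\frac25mn^{-1/m}$.

Let $w_a=\chi(\bm e_a)+\chi(-\bm e_a)$, which is the width of $P_{\bm x}$ in direction $a$. Let $\Gamma_a^\pm$ be the set of $\bm\xi$ with $\xi_a=\pm1$ and $\xi_{a'}=0$ for all $a'<a$. These $2m$ sets are disjoint, and
\[
\nu(\Gamma_a^\pm)\ge\rho s_a-2\sum_{a'<a}s_{a'}\ge\frac25s_a.
\]
For $\bm\xi\in\Gamma_a^\pm$ we have $\chi(\bm\xi)\ge\chi(\pm\bm e_a)-\sum_{a'>a}w_{a'}$. Using this and $\chi\ge0$, we obtain
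\[
\sum_{\bm\xi}\nu(\bm\xi)\chi(\bm\xi)
\ge\frac25\sum_as_a\Big(w_a-2\sum_{a'>a}w_{a'}\Big)
\ge\frac15\sum_as_aw_a.
\]
Finally, $\prod_as_aw_a\ge|P_{\bm x}|\prod_as_a=2^m/n$. The inequality of arithmetic and geometric means gives $\sum_as_aw_a\ge2mn^{-1/m}$, as required.
\end{proof}

Combining the two lemmas, we obtain the main result.

\begin{thm}\label{thm-lower}
If Assumption~\ref{assumpt-arms} holds, then every cover of $\bm Q$ with block size
\begin{equation}\label{eq-small}
d<\frac{1}{2200\,m}\left(\frac{1}{215(1-\rho)}\right)^{m-1}
\end{equation}
is transient.
\end{thm}

\begin{proof}
Since $d\ge1$, (\ref{eq-small}) implies $\rho\ge9/10$. Suppose that some cover with this block size is recurrent. Let $\{Y_t\}$ be the chain on the levels $k\ge k_0$ obtained from $\wt{\bm Q}$ by redirecting each jump to $(k,j)$ with $k<k_0$ to $(k_0,j)$. By recurrence, each sojourn of $\{Y_t\}$ above level $k_0$ has finitely many jumps. Hence $\{Y_t\}$ does not explode and is at level $k_0$ at arbitrarily large times. We show that nevertheless $\|\bm x(Y_t)\|\to\infty$.

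We first split $\bm X_t=\bm x(Y_t)$ into random walks and a push. Redirection can only raise $\bm x$, so statements (a) and (b) of Lemma~\ref{lem-rates} hold for $\{Y_t\}$. Let $u_a(y)\ge\rho s_a$ and $l_a(y)\le s_a$ be its rates of raising and lowering $x_a$ from $y$. Attach a mark $\bm\xi$ to each jump from $y$ as follows. If the jump lowers $x_a$, put $\xi_a=-1$. If it raises $x_a$, put $\xi_a=1$ with probability $\rho s_a/u_a(y)$, using independent coins. In all other cases put $\xi_a=0$. For each $a$, add fictitious jumps from $y$ to $y$ with mark $-\bm e_a$ at rate $s_a-l_a(y)$.

In every state $y$, the rates of the nonzero marks now form a coupling $\nu_y$. Each increment of $\bm X_t$ is at least its mark, so
\[
\bm X_t=\bm X_0+\bm S_t+\bm N_t,
\]
where $\bm S_t$ is the sum of the marks and $\bm N_t$ is nondecreasing in each coordinate. The $a$th coordinate of $\bm S_t$ is a random walk with steps $+1$ and $-1$ at rates $\rho s_a$ and $s_a$. Put $T=\delta^{-2}$ and $L=m\delta T=m/\delta$. Doob's $L^2$ inequality gives
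\begin{equation}\label{eq-doob}
\EE\sup_{t\le T}\|\bm S_t\|\le\sum_a\frac{\delta s_aT+2\sqrt{2s_aT}}{s_a}\le4L.
\end{equation}

We next prove that, for every initial state,
\begin{equation}\label{eq-push}
\EE\min(\|\bm N_T\|,8L)\ge2L.
\end{equation}
Suppose that (\ref{eq-push}) fails for the initial state $y$. Let $\sigma$ be the minimum of $T$ and the first time at which $\|\bm N_t\|\ge8L$ or $\|\bm S_t\|\ge16L$. By Markov's inequality, each of these two events occurs by time $T$ with probability at most $1/4$. Thus $\EE\sigma\ge T/2$.

For $t<\sigma$, the vector $\bm X_t$ belongs to
\[
F=\{\bm x(y'):y'\in\bbF,\ \|\bm x(y')-\bm x(y)\|<24L\}.
\]
The coordinate sum of a point of $F$ differs from that of $\bm x(y)$ by less than $24Ls_m$. Within one phase, distinct values of $\bm x(\cdot)$ have distinct coordinate sums, because every $x_a$ is block-increasing. It follows from this and (\ref{eq-small}) that
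\[
|F|\le d\,(48Ls_m+1)\le49\,d\,m\,5^{m-1}/\delta<(43\delta)^{-m}.
\]
Let $U$ be the function of Lemma~\ref{lem-convex} for this set $F$, and let
\[
\Sigma=\sum_{t\le\sigma}\{U(\bm X_{t-}+\bm\xi_t)-U(\bm X_{t-})\},
\]
where the sum runs over all jump times, including the fictitious ones. The summands are bounded, and nonzero marks occur at a bounded rate. Therefore,
\begin{align}
\EE\Sigma
&=\EE\int_0^\sigma\sum_{\bm\xi}\nu_{Y_t}(\bm\xi)\{U(\bm X_t+\bm\xi)-U(\bm X_t)\}\,dt\nonumber\\
&\ge\frac T2\,m\delta\Big(\frac25\cdot43-1\Big)>8L.\label{eq-Sigma}
\end{align}
On the other hand, telescoping and the Lipschitz property of $U$ give
\begin{align*}
\Sigma
&=U(\bm X_0+\bm S_\sigma+\bm N_{\sigma-})-U(\bm X_0)
-\sum_{t<\sigma}\{U(\bm X_t)-U(\bm X_{t-}+\bm\xi_t)\}\\
&\le\|\bm S_\sigma\|+2\|\bm N_{\sigma-}\|.
\end{align*}
Here $\|\bm N_{\sigma-}\|\le\min(\|\bm N_T\|,8L)$. By (\ref{eq-doob}) and the failure of (\ref{eq-push}), we get $\EE\Sigma\le8L$. This contradicts (\ref{eq-Sigma}), and (\ref{eq-push}) is proved.

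Finally, apply (\ref{eq-push}) on the successive intervals of length $T$, using the Markov property. The strong law for bounded martingale differences shows that, almost surely,
\[
\liminf_{t\to\infty}\|\bm N_t\|/t\ge2L/T=2m\delta.
\]
The $a$th coordinate of $\bm S_t/t$ tends to $-\delta s_a$. Since $\bm X_t$ and $\bm N_t$ are nonnegative, it follows that $\liminf_{t\to\infty}\|\bm X_t\|/t\ge m\delta>0$. This is impossible, because $\|\bm x(\cdot)\|$ is bounded on level $k_0$.
\end{proof}

\section{Applications}\label{sec-appl}

In this section, we consider an M/M/1 queue whose speed is chosen anew for each busy period. Its states are the empty state $0$ and the pairs $\st{h,a}$, where $h\ge1$ is the queue length and $1\le a\le m$. From state $0$, the queue moves to $\st{1,a}$ at rate $2^{-a}$. In mode $a$, customers arrive at rate $\rho s_a$ and leave at rate $s_a=5^{a-1}$, and $\st{0,a}$ is identified with $0$. For $\rho\in(0,1)$, the queue is reversible with
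\begin{equation}\label{eq-pi}
\pi(\st{h,a})=\pi(0)\,2^{-a}s_a^{-1}\rho^{h-1}.
\end{equation}

\subsection{Case where the least block size is finite}

Let $2\le m<\infty$. The queue satisfies Assumptions~\ref{assumpt-QBD} and \ref{assumpt-arms}. It also satisfies Assumption~\ref{assumpt-margin} with $\bm g=\bm 0$, $r=1$ and $\varepsilon=(1-\rho)/(1+\rho)$, while $\Lambda=(5^m-1)/4$ does not depend on $\rho$. Letting $\rho\uparrow1$ in Theorem~\ref{thm-lower} shows that the order $\varepsilon^{-(m-1)}$ in Theorem~\ref{thm-upper} cannot be reduced. A cover adapted to the queue also matches the lower bound as $m$ grows.

\begin{thm}\label{thm-queue}
Let $2\le m<\infty$, $\rho\in[1/2,1)$ and $\beta\in(0,1)$, and put
\[
C_\beta=\frac2\beta\log\frac{480}{\beta(1-\beta)}+\frac32.
\]
The queue has an exponential cover with block size at most $(C_\beta/(1-\rho))^{m-1}$ and $E(n)=O(n\rho^{\beta n/m})$. Consequently, (\ref{eq-main}) holds for the least block size of a recurrent cover, of an ergodic cover and of an exponential cover.
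\end{thm}

\begin{proof}
Put $\theta=\beta\log(1/\rho)$, $\kappa=\beta(1-\beta)/480$ and $K=\lceil\theta^{-1}\log(1/\kappa)\rceil$. Then $\beta\delta\le\theta\le2\delta$ and $e^\theta\le2$. Let $W$ be the set of $\bm x\in\bbZ^m$ with $|x_a-x_{a+1}|\le K$ for all $a<m$. It has $(2K+1)^{m-1}\le(C_\beta/\delta)^{m-1}$ lines. Here $T_\mu\bm x=\bm x\pm\bm e_a$, and we define $R_\mu\bm x=\overline{T_\mu\bm x}$ by
\[
\overline x_a=\max_{a'}(x_{a'}-K|a-a'|).
\]
For $u,w>0$, let $\phi(u,w)=u$ if $u\le w$, and $\phi(u,w)=2w-w^2/u$ otherwise. This function is continuously differentiable, nondecreasing in both arguments and at most $2w$. Its first and second derivatives with respect to $\log u$, and those with respect to $\log w$, are at most $2w$ in absolute value wherever they exist. With $u_a=e^{\theta x_a}$, put
\[
V(\bm x)=\sum_au_a-\sum_{(a,a'):\,|a-a'|=1}\phi(u_a,\kappa u_{a'}).
\]
Then $(1-4\kappa)\sum_au_a\le V(\bm x)\le\sum_au_a$ and $V(\bm x+\bm e)=e^\theta V(\bm x)$.

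We first show that $V(\overline{\bm x})\le V(\bm x)$. Pass from $\bm x$ to $\overline{\bm x}$ by raising the coordinates one at a time, in decreasing order of $\overline x_a$. If $\overline x_a>x_a$, then $a$ has a neighbor $a'$ with $\overline x_{a'}\ge\overline x_a+K$, and this neighbor already has its final value. Thus $u_a\le\kappa u_{a'}$ while $x_a$ is being raised. The term $\phi(u_a,\kappa u_{a'})$ then cancels $u_a$, and so $V$ does not increase.

It remains to estimate $\sum_a\mathcal L_aV$, where
\[
\mathcal L_af(\bm x)=\rho s_a\{f(\bm x+\bm e_a)-f(\bm x)\}+s_a\{f(\bm x-\bm e_a)-f(\bm x)\}.
\]
We have
\[
\mathcal L_au_a=-(1-\rho^\beta)(1-\rho^{1-\beta})s_au_a\le-\beta(1-\beta)\delta^2s_au_a.
\]
For neighbors $a,a'$ and $j\in\{a,a'\}$, Taylor's formula gives
\[
|\mathcal L_j\phi(u_a,\kappa u_{a'})|\le s_j(2\delta\theta+2\theta^2e^\theta)\kappa u_{a'}\le20\kappa\delta^2s_ju_{a'}.
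\]
Since $s_a+s_{a'}\le6s_{a'}$ and each $a'$ has at most two neighbors,
\[
\sum_a\mathcal L_aV\le\{240\kappa-\beta(1-\beta)\}\delta^2\sum_as_au_a\le-\frac12\beta(1-\beta)\delta^2V.
\]
Hence (\ref{eq-V}) holds, and Lemma~\ref{lem-lines} gives the cover. The last statement follows from $C_{1/2}<32$ and Theorem~\ref{thm-lower}.
\end{proof}

\begin{rem}
The truncation of this cover at level $n$ retains the queue lengths up to $n/m+O(1)$. By (\ref{eq-pi}), its error is at least a constant multiple of $\rho^{n/m}$. Proposition~\ref{prop-bound} thus recovers any prescribed fraction $\beta$ of this decay exponent with block size $(C_\beta/(1-\rho))^{m-1}$. With block size below $(10^{-6}/(1-\rho))^{m-1}$ it does not apply at all, by (\ref{eq-small}) and $2200m\le4400^{m-1}$.
\end{rem}

\subsection{Cases where no block size suffices}

We close with two variants of the queue. They show that Theorem~\ref{thm-upper} extends neither to all ergodic level-dependent QBDs nor to all exponentially ergodic chains.

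\begin{coro}
For each of the following chains, every cover with a finite block size is transient.
\begin{enumerate}
\item[(a)] The queue with $m=2$ in which the arrival rate in state $\st{h,a}$ is changed to $s_a\exp(-h^{-1/2})$. This is an ergodic level-dependent QBD with bounded rates.
\item[(b)] The queue with $m=\infty$ and $214/215<\rho<1$. This chain is exponentially ergodic.
\end{enumerate}
\end{coro}

\begin{proof}
In case (a), the reversible measure of $\st{h,a}$ is proportional to $\exp(-\sum_{j=1}^{h-1}j^{-1/2})$ in each mode, and this is summable. Assumption~\ref{assumpt-arms} holds with $m=2$ for every $\rho<1$, provided that $h_0$ is large. The right hand side of (\ref{eq-small}) tends to infinity as $\rho\uparrow1$.

In case (b), every busy period has finitely many jumps, so the chain does not explode. The function $v(0)=1$, $v(\st{h,a})=\rho^{-h/2}$ satisfies $\bm Q\bm v\le-(1-\sqrt\rho)^2\bm v$ outside state $0$, and $\bm Q\bm v$ is finite at $0$. This gives exponential ergodicity. Assumption~\ref{assumpt-arms} holds for every finite $m\ge2$. Since $215(1-\rho)<1$, the right hand side of (\ref{eq-small}) tends to infinity with $m$.
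\end{proof}

\end{document}
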